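# A converse theorem for virtual nonholonomic constraints: giants, swings, and handstands for the lightly damped acrobot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost by controlling an acrobot only through virtual nonholonomic constraints (VNHCs). The acrobot has viscous pivot friction, a limited hip angle, and unrestricted torque. We impose explicit conditions on its geometry and an explicit upper bound on the friction. If any input takes this acrobot from rest around the bar, then one smooth VNHC stabilizes a giant and another stabilizes the handstand. In each case the target is exponentially stable and attracts almost every initial state, on or off the constraint manifold, without switching and within the hip limits. Consider next a smooth periodic motion whose planar projection is a simple curve avoiding two small rectangles. Under the same conditions, it can be stabilized in this way if and only if some input approaches it from rest. For small hip ranges we remove the friction bound from the first result and find, to leading order, the largest friction against which any input can swing the acrobot up.

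## I. Introduction

A gymnast hanging from a bar can build up to full revolutions, called giants, by moving the legs as a function of body angle and speed. Moran-MacDonald, Maggiore, and Wang [1] turned this observation into a controller for the acrobot. They enforce a virtual nonholonomic constraint (VNHC) that ties the hip angle to the arctangent of the angular momentum. For a frictionless model and a small gain, they prove that energy grows or decays on compact sets of oscillations and, under a further condition, of rotations. They leave open the passage from oscillation to rotation and the effect of starting off the constraint manifold.

Their experiments raise a further question. The physical robot stops gaining energy at a definite speed, which they attribute largely to pivot friction. With friction and a limited hip, there is a limit to what *any* leg motion can accomplish. A VNHC is a very restricted controller: it has no memory, no clock, and no switches, and its constrained dynamics evolve on a surface, where orbits cannot cross. Can it nonetheless reach that limit?

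**Contributions of this article:** We show that it can, under the geometric conditions and the friction bound in Assumptions 1 and 2.

- Theorem 1 shows that a single open-loop motion from rest around the bar exists if and only if some VNHC almost globally stabilizes a giant, and if and only if some VNHC almost globally stabilizes the handstand.
- Theorem 2 gives the analogous equivalence for a prescribed swing or giant that is *simple* in the sense of Definition 3.
- Theorem 3 treats small hip ranges. There the equivalence in Theorem 1 holds for every positive friction coefficient, and we identify the critical friction to leading order.

The theorems hold in the full four-dimensional state space. For the constraints constructed here, they therefore settle both questions left open in [1]. They also replace approximate regulation by switching with exact regulation by smooth feedback. These constraints are not the arctangent constraint, about which we make no claim.

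**Related literature:** VNHCs depending on the unactuated momentum were developed for walking robots [2], [3]. The stabilization of a given nonlinear constraint is studied in [4]. The closest existence result we know is that of Compton *et al.* [5], who construct a stabilizing relation between actuated and unactuated states near a linearly controllable equilibrium. Da and Grizzle [6] build such relations from families of optimized trajectories. Our hypothesis is a single trajectory, and our conclusion is almost global.

Closed orbits can be stabilized locally with virtual holonomic constraints [7], [8], or by energy pumping and damping subject to matching equations [9], [10]. The classical acrobot swing-up laws [11], [12] neglect friction and switch to a balancing controller. Smooth swing-up laws for a single pendulum appear in [13]. Optimal pumping of a double pendulum with the joint angle as input is studied in [14]. For a swing with pivot damping, [15] designs controllers that are tuned by simulation, and [16] shows that drag can make it impossible to invert a variable-length swing.

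General theorems that pass from controllability to stabilization [17], [18] produce discontinuous feedback. They do not yield VNHCs, since a hip angle cannot jump. We borrow from [18] the idea of building feedback in tubes around trajectories. Reducing planar trajectories to simple curves also has precedent [19]. Our planar coordinates are those of [14], [20], [21], corrected for friction, and our treatment of transients is a cascade argument in the spirit of [22], [23].

**Paper organization:** Section II formulates the problem, and Section III reduces it to the plane. Section IV states the theorems, and Section V checks their assumptions for the two acrobots of [1]. Section VI contains the proofs, and Section VII concludes.

**Notation:** We write $\mathcal C=\mathbb S^1\times\mathbb R$, and conv denotes the convex hull. Smooth means $C^\infty$. A *cyclic chain* is a finite sequence of equilibria, each joined to the next, and the last to the first, by a nonconstant orbit.

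## II. Problem Formulation

Let $q=(q_u,q_a)$ be the torso and hip angles. The inertia matrix $M=(m_{ij})$ is a smooth, even, positive definite function of $q_a$. The potential is
$$V=-g_1\cos q_u-g_2\cos(q_u+q_a),\qquad g_1,g_2>0 .$$
With $p=(p_u,p_a)=M\dot q$ and pivot friction $c>0$, the dynamics are
$$
\dot q=M^{-1}p,\qquad \dot p_u=-\partial_{q_u}V-c\,\dot q_u,\qquad
\dot p_a=-\tfrac12p^{\mathsf T}\partial_{q_a}M^{-1}p-\partial_{q_a}V+\tau. \tag{1}
$$
Fix a hip limit $Q\in(0,\pi)$ and let $\mathcal X=\{(q,p):|q_a|<Q\}$.

A *motion* is a solution of (1) in $\mathcal X$ with piecewise continuous torque $\tau$. *Rest* is the state $q=p=0$, and the *handstand* is $q=(\pi,0)$, $p=0$. A *giant* is a periodic motion on which $p_u$ never vanishes and $q_u$ changes by $\pm2\pi$ per period.

We consider VNHCs $h(q,p_u)=0$ for which $h$ is smooth and the output $e=h$ has relative degree two on all of $\mathcal X$. For any gains $k_p,k_d>0$, a unique smooth feedback then imposes
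$$\ddot e=-k_pe-k_d\dot e. \tag{2}$$

**Definition 1.** A VNHC *almost globally stabilizes* an equilibrium or closed orbit if, for all $k_p,k_d>0$, the following hold:

- every closed-loop solution stays in $\mathcal X$ for all $t\ge0$;
- the target is exponentially stable (orbitally, for a closed orbit);
- the complement of its basin has measure zero.

Our goal is to decide when such a VNHC exists.

## III. Preliminaries on the Planar Dynamics

### A. Reduction to the cylinder

For $|s|\le Q$, define $W>0$ and $\beta$ by $g_1+g_2e^{is}=W(s)e^{i\beta(s)}$ with $\beta(0)=0$. Put
$$\alpha(s)=\int_0^s\frac{m_{12}}{m_{11}},\qquad \chi=\alpha-\beta,\qquad R=m_{11}W .$$
Let $R_{\min}$ and $R_{\max}$ be the extreme values of $R$ on $[-Q,Q]$.

**Assumption 1.** On $[-Q,Q]$ we have $\alpha'>0$ and $\chi'>0$, and $\bar U:=\chi(Q)\le 1/3$.

**Assumption 2.** With $\ell=\max\{3,\ \max_{[-Q,Q]}\alpha'/\chi'\}$,
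$$0<c\le\bar c:=\frac{0.9\,R_{\min}}{\ell\sqrt{R_{\max}}}.$$

Introduce the variables
$$\phi=q_u+\alpha(q_a),\qquad y=p_u-c\,\alpha(q_a),\qquad u=\chi(q_a).$$
The angle of the centre of mass is $\phi-u$. From (1), $m_{11}\dot\phi=p_u$ and $\dot y=-W\sin(\phi-u)-c\dot\phi$.

Regard $R$ as a function of $u$, let $a(u)=c\,\alpha(\chi^{-1}(u))$, and rescale time by $m_{11}$. The state $x=(\phi,y)\in\mathcal C$ then obeys
$$
x'=F(x,u):\qquad \phi'=y+a(u),\qquad y'=-R(u)\sin(\phi-u)-c\,\phi' . \tag{3}
$$
Every motion projects to a solution of (3) with $|u|<\bar U$. Every such solution with smooth $u$ lifts to a motion.

The function $R$ is even and $a$ is odd, so (3) has the *mirror symmetry* $(\phi,y,u)\mapsto-(\phi,y,u)$. For large $|y|$, the quantity $|y|$ decreases at a rate bounded below, whatever the control. With $L=c\ell$, Assumption 2 gives
$$
0<\frac{da}{du}\le L,\qquad L\sqrt{R_{\max}}\le0.9R_{\min},\qquad L\le0.9\sqrt{R_{\min}},\qquad c\le0.3\sqrt{R_{\min}}. \tag{4}
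$$

### B. From planar feedback to a VNHC

A *feedback* is a smooth map $f:\mathcal C\to K=[-U,U]$, where $0<U<\bar U$. We write $F_f(x)=F(x,f(x))$.

**Definition 2.** A feedback is *adapted* to $\mathcal T$ if $\mathcal T$ is a hyperbolic sink or an exponentially stable closed orbit of $F_f$, and the other equilibria are one hyperbolic source and finitely many hyperbolic saddles. It is *acyclic* if, in addition, $F_f$ has no cyclic chain and no closed orbit other than $\mathcal T$.

We use Thieme's trichotomy [22]. Take a bounded solution of a planar system whose vector field converges, locally uniformly as $t\to\infty$, to an autonomous field with finitely many equilibria. Its $\omega$-limit set is an equilibrium of the limit field, or is a union of closed orbits and possibly centres, or contains a cyclic chain. This applies on $\mathcal C$, which is diffeomorphic to the punctured plane.

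**Proposition 1.** *Let $f$ be adapted to $\mathcal T$ and acyclic. Put $\sigma=\chi^{-1}\circ f$ and $\rho(s)=\tan(\pi s/2Q)$. Then*
$$h=\rho(q_a)-\rho(\sigma(x))$$
*defines a VNHC that almost globally stabilizes the lift of $\mathcal T$.*

*Proof.* The velocity $\dot x$ depends only on $(x,q_a)$. Hence $\dot e$ is $\rho'(q_a)\dot q_a$ plus a function of $(x,q_a)$, and $(x,e,\dot e)\in\mathcal C\times\mathbb R^2$ are global coordinates on $\mathcal X$. The coefficient of $\tau$ in $\ddot e$ is $\rho'(q_a)(M^{-1})_{22}>0$, so the relative degree is two everywhere.

Under (2), $(e,\dot e)\to0$ and $y$ is bounded. Each solution therefore stays in a compact subset of $\mathcal X$. Its $x$-equation is asymptotic to a positive multiple of $F_f$. By the trichotomy, $x$ converges to $\mathcal T$, to the source, or to a saddle.

The closed-loop linearizations along $e=\dot e=0$ are block triangular. Thus the lift of $\mathcal T$ is exponentially stable. The other equilibria lift to hyperbolic equilibria whose stable manifolds have dimension at most three, and hence measure zero. ∎

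## IV. Main Results

### A. Swing-up and regulation

**Theorem 1 (giants and handstands).** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) Some motion starting at rest reaches $|q_u|=2\pi$.*

*(b) Some VNHC almost globally stabilizes a giant.*

*(c) Some VNHC almost globally stabilizes the handstand.*

*In (b), either direction of rotation may be prescribed.*

**Definition 3.** A smooth periodic motion is *simple* if $x(t)$ is injective over one period and avoids the two rectangles
$$\{(\phi,y):|\sin\phi|\le\sin\bar U,\ |y|\le c\,\alpha(Q)\}.$$

Injectivity is necessary for any constraint of the form $q_a=\sigma(x)$. The rectangles consist of states that are nearly vertical and nearly stationary.

**Theorem 2 (prescribed motions).** *Under Assumptions 1 and 2, the orbit of a simple periodic motion is almost globally stabilized by some VNHC if and only if some motion starting at rest converges to that orbit.*

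The proofs are in Section VI.

**Remark 1.** Theorem 2 reproduces the prescribed motion exactly, including the movement of the legs. Convergence from *every* state is impossible for a constraint $q_a=\sigma(x)$. Indeed, $u\mapsto f(u,-a(u))-u$ has a zero, which gives a hanging equilibrium.

### B. The critical friction

For $0<\theta\le\pi$, define
$$
G(\theta)=\int_0^\theta|\cos\phi|\,d\phi,\qquad
\Lambda(\theta)=\int_0^\theta\sqrt{2(\cos\phi-\cos\theta)}\,d\phi,\qquad
\kappa=\min_{0<\theta\le\pi}\frac{G(\theta)}{\Lambda(\theta)} .
$$
The ratio tends to infinity as $\theta\to0$, so the minimum exists and is positive.

**Theorem 3 (small hip range).** *Suppose $\alpha'(0)>0$ and $\chi'(0)>0$. For each $\varepsilon\in(0,\kappa)$ there is $Q_0>0$ with the following property. For every $Q\le Q_0$ and every $c>0$, statements (a), (b), and (c) are equivalent. They hold if*
$$c\le(\kappa-\varepsilon)\sqrt{R(0)}\,\chi(Q),$$
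*and they fail if $c\ge(\kappa+\varepsilon)\sqrt{R(0)}\,\chi(Q)$.*

The proof is in Section VI.

**Remark 2.** Numerically, $\kappa\approx0.41$, attained near $\theta=135^\circ$, whereas $G(\pi)/\Lambda(\pi)=1/2$. With a small hip range, the hardest part of a swing-up therefore comes well before the top.

## V. Two Examples

For the point-mass acrobot of [1],
$$
\alpha'=\frac{1+\cos s}{3+2\cos s},\qquad
\chi'=\frac{2+\cos s}{(3+2\cos s)(5+4\cos s)},\qquad
R=m^2gl^3(3+2\cos s)\sqrt{5+4\cos s}.
$$
For every $Q\le\pi/2$ we have $\bar U\le\pi/15$, so Assumption 1 holds, and $\ell=6$. Assumption 2 permits a damping ratio $c/(2\sqrt{R(0)})$ of up to about $3.3\%$ at $Q=\pi/2$, rising to $7.5\%$ as $Q\to0$. The critical friction in Theorem 3 is asymptotic to $\kappa Q\sqrt{m^2gl^3/15}$.

For the experimental robot of [1] with $Q=\pi/2$, the published parameters give $\alpha',\chi'>0$, $\bar U\approx0.12$, $\ell\approx5.3$, and $\bar c\approx7.7\times10^{-3}$ N·m·s. Its actual friction coefficient is not reported.

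## VI. Proofs of Theorems 1–3

We first show that three suitably placed orbits exclude all unwanted recurrence, and that open-loop paths can be turned into such orbits. We then find the required paths for the acrobot.

### A. Three paths suffice

Fix $K=[-U,U]$. A *path* is a solution of (3) on a compact time interval with a piecewise continuous control in $K$. Let $\mathcal S$ be a closed set containing every $x$ with $0\in\operatorname{conv}F(x,K)$. A path is *clear* if it avoids $\mathcal S$. Every equilibrium of every feedback lies in $\mathcal S$.

We use two standard facts about the inclusion $x'\in\operatorname{conv}F(x,K)$ [24]. Its solutions on a bounded time interval with values in a given compact set form a compact family. Each solution is a uniform limit of solutions of (3) with the same initial point.

**Lemma 1 (inserting an orbit).** *Let $f$ be adapted to $\mathcal T$, and let $O$ be an open set disjoint from $\mathcal S\cup\mathcal T$. Let $\zeta$ be a path in $O$ from $x_0$ to a point $x_1$ in the basin of $\mathcal T$. Suppose the backward orbit of $x_0$ tends to an equilibrium or to infinity. Then some feedback, equal to $f$ outside a compact subset of $O$, has an orbit that follows this backward orbit in the distant past and converges to $\mathcal T$.*

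*Proof.* We may assume that $x_0$ is not in the basin. The backward orbit $\zeta^-$ of $x_0$ and the forward orbit $\zeta^+$ of $x_1$ are then disjoint, and their limit sets miss $\zeta$. Cut $\zeta$ at its last visit to $\zeta^-$ and at its first subsequent visit to $\zeta^+$. After renaming the endpoints, $\zeta$ meets $\zeta^\pm$ only at $x_0$ and $x_1$.

Among the solutions of the inclusion that go from $x_0$ to $x_1$ within the image of $\zeta$, choose one of least duration $T$. It is injective, since a loop could be deleted. Joining it to $\zeta^\pm$ gives an injective curve $z:\mathbb R\to\mathcal C$. Choose $\delta>0$ so that $z$ maps $I=[-2\delta,T+2\delta]$ into $O$.

Approximate $z|_{[0,T]}$ using smooth controls, and blend these with the feedback $f$ on shrinking intervals at both ends of $[0,T]$. This gives solutions $z_n$ on $\mathbb R$, with smooth controls $u_n$ in $K$, such that:

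- $z_n=z$ for $t\le0$;
- $u_n=f(z_n)$ outside $[0,T]$;
- $z_n\to z$ uniformly on bounded intervals.

Each point outside $\mathcal S$ has a neighbourhood on which some linear function strictly increases along all paths. By compactness, there is $\eta>0$ such that, for large $n$, $z_n(t)\ne z_n(t')$ whenever $t,t'\in I$ and $0<|t-t'|<\eta$. For $|t-t'|\ge\eta$, the same follows from uniform convergence and the injectivity of $z$. Thus $z_n|_I$ is an embedding for large $n$.

Since $\mathcal T$ is asymptotically stable, the distant future of $z_n$ lies uniformly close to $\mathcal T$. For large $n$, the arc $z_n([0,T])$ therefore has positive distance from the tails $z_n(\mathbb R\setminus(-\delta,T+\delta))$.

Fix such an $n$, and extend $u_n$ to a smooth $K$-valued function $\hat u$ on a tubular neighbourhood of the embedded arc. Choose a cutoff $\lambda$ that equals one on $z_n([0,T])$ and has compact support in this neighbourhood, inside $O$ and away from the tails. The feedback $(1-\lambda)f+\lambda\hat u$ equals $u_n$ along all of $z_n$, so $z_n$ is one of its orbits. ∎

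**Lemma 2.** *Let $f$ be adapted to $\mathcal T$. Suppose three clear paths end in the basin of $\mathcal T$, and the backward orbits of their initial points tend respectively to the source, to $y=+\infty$, and to $y=-\infty$. Then there is an acyclic adapted feedback that agrees with $f$ near $\mathcal T$.*

*Proof.* **Step 1: separating the paths.** Each of the three backward orbits has an earliest point on the union of the paths. Choose $x_j$ slightly earlier on the $j$th orbit. Replace path $j$ by the short orbit arc from $x_j$ to that point, followed by the remainder of an original path through it. The new paths are clear. The closure $B_j$ of the backward orbit of $x_j$ misses the other two new paths.

**Step 2: inserting three orbits.** Let $P_0$ be the union of $\mathcal T$ and the forward orbits of the endpoints of the paths. For $j=1,2,3$, proceed as follows.

If $x_j$ lies in the current basin, let $w_j$ be its orbit. Otherwise, stop path $j$ just before it first meets $P_{j-1}$. The stopping point is in the basin, because the basin is open and contains every point of $P_{j-1}$ other than the source. Apply Lemma 1 with
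$$O=\mathcal C\setminus\Big(\mathcal S\cup P_{j-1}\cup\bigcup_{i>j}B_i\Big),$$
and let $w_j$ be the inserted orbit. In either case, set $P_j=P_{j-1}\cup\overline{w_j}$.

No modification affects the equilibria, the set $P_{j-1}$, or a backward orbit needed later. The final feedback is therefore adapted. The set $P_3$ is connected and reaches both ends of the cylinder. It contains $\mathcal T$ and the source, and apart from the source it lies in the basin.

**Step 3: excluding recurrence.** Let $J$ be a closed orbit other than $\mathcal T$, or a cyclic chain forming a Jordan curve. Then $J$ misses both the basin and the source, so it misses $P_3$. Hence $J$ is contractible and bounds a disc disjoint from $P_3$. All equilibria in that disc are saddles. A closed orbit encloses total index one, so $J$ is not a closed orbit.

Every cyclic chain contains a Jordan one, and there are only finitely many of these. If one exists, choose $J$ with a minimal disc. Take a point inside it that lies on no stable or unstable manifold of a saddle. By the trichotomy, applied in both time directions, each of its limit sets contains a cyclic chain. By minimality, both contain $J$.

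This is impossible. The crossings of a transversal by a nonperiodic planar orbit are strictly monotone, so its two limit sets cannot share a regular point. ∎

### B. Paths of the acrobot

Throughout this subsection, Assumptions 1 and 2 hold. Put $A=a(U)\le LU$ and $R_U=R(\pm U)$, and define
$$D_0=[-U,U]\times[-A,A],\qquad D_\pi=D_0+(\pi,0).$$
A *$u$-orbit* is an orbit with constant control $u$. It is an orbit of a damped pendulum, along which
$$H_u=\tfrac12(y+a(u))^2+R(u)\big(1-\cos(\phi-u)\big),\qquad H_u'=-c\,(y+a(u))^2 .$$
Its hanging equilibrium $(u,-a(u))$ is a focus, by (4).

We now choose $\mathcal S$. Outside $D_0\cup D_\pi$, either $\phi'$ or $(y+c\phi)'$ has one strict sign for all $u\in K$. On $D_\pi$, put
$$\mu=c+\sqrt{R_{\max}},\qquad \xi=\phi-\pi+U,\qquad v=u+U,\qquad b=y-A+\mu\xi .$$
Here $\xi,v\in[0,2/3]$, so $\sin(\xi-v)=k(\xi-v)$ for some $k\in[0.92,1]$. Also $\phi'\le b-\mu\xi+Lv$. By (4),
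$$
b'=kR(u)(\xi-v)+\sqrt{R_{\max}}\,\phi'\le\sqrt{R_{\max}}\;b-0.02\,R_{\min}\,v . \tag{5}
$$
In particular, $b'<0$ for every control wherever $b<0$. With $\bar b(\phi,y)=b(2\pi-\phi,-y)$, we may therefore take
$$\mathcal S=D_0\cup\{x\in D_\pi:b\ge0,\ \bar b\ge0\}.$$

**Lemma 3 (a loop around the hanging positions).** *There is a clear closed path $\gamma_0$ in the strip $|\phi|<\pi-U$ such that $D_0$ lies in a bounded component of its complement.*

*Proof.* Follow the $U$-orbit from the corner $x_c=(-U,A)$. Its momentum $p_u=y+A$ starts at $2A$. By (4),
$$p_u^2\le 2H_U(x_c)=4A^2+4R_U\sin^2U\le(2.7)^2R_UU^2,$$
so $cp_u\le0.81R_UU$. While $p_u>0$,
$$\frac{d}{d\phi}\frac{p_u^2}{2}=R_U\sin(U-\phi)-cp_u .$$
For $-U<\phi\le U$, the mean of the first term over $[-U,\phi]$ is at least $R_U\sin^2U/U\ge0.96R_UU$. Hence $p_u>2A$ there, and the orbit passes above $D_0$. Since $U$-orbits do not cross, so does every $U$-orbit starting directly above $x_c$.

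The orbit next returns to the line $\phi=U$, with $y<-A$. Call the part up to this point arc 1, and switch to $-U$. At the switch,
$$2H_{-U}\le\big((2.7+1.8)^2+4\big)R_UU^2<2.8R_U,$$
so $|\phi+U|<2$ from then on. By symmetry, the new orbit passes below $D_0$ and then returns to $\phi=-U$ at a height $y_2>A$. Call this arc 2.

The two arcs and the segment $\Sigma=\{-U\}\times[A,y_2]$ form a Jordan curve enclosing $D_0\setminus\{x_c\}$. Continue with the control $-U$. The orbit moves outside this curve. Since it loses energy, it next reaches $\Sigma$ below $y_2$, arriving from the inside. It must therefore have met the curve earlier, necessarily on arc 1.

The first such meeting closes a clear loop $\gamma_0$ that contains arc 2. This loop crosses the ray $\{\phi=0,\ y<-A\}$ at least once and only leftwards. Its winding number about $D_0$ is thus nonzero. ∎

**Lemma 4 (the source).** *For every neighbourhood $N$ of $D_0$, there is a feedback $f_0$ whose only equilibrium in $D_0$ is a hyperbolic source, and which has the following property. An orbit runs within $N$ from the source to a point from which a clear path leads to $\gamma_0$.*

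*Proof.* Take $u^*>-U$ close to $-U$, and let $y^*=-a(u^*)$. Choose a smooth nondecreasing $\psi:\mathbb R\to K$ with $\psi(0)=u^*$, $\psi'(0)>0$, and $\psi=U$ on $[1,\infty)$. Set $f_0=\psi(\eta)$, where $\eta=(y-y^*)/\epsilon$. Since $y+a(f_0)$ is strictly increasing in $y$, the only equilibrium in $D_0$ is $(u^*,y^*)$.

After rescaling time by $\epsilon$,
$$
\dot\phi=\epsilon p_u,\qquad \dot\eta=-R(\psi)\sin(\phi-\psi)-cp_u,\qquad p_u=\epsilon\eta+a(\psi)-a(u^*).
$$
The Jacobian at the equilibrium has determinant $\epsilon R(\epsilon+a'\psi')$ and trace $(R-ca')\psi'-c\epsilon$. Both are positive for small $\epsilon>0$, because $cL\le0.27R_{\min}$.

At $\epsilon=0$, one eigenvalue is zero and the other is positive. The strong unstable manifold lies on the line $\phi=u^*$, where $\dot\eta>0$ for all $\eta>0$. Compact pieces of a strong unstable manifold vary continuously with the vector field [25]. Thus, for small $\epsilon$, an orbit from the source reaches $\eta=1$ arbitrarily close to $(u^*,y^*)$, and hence close to $x_c$.

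Near $x_c$, the control $U$ gives $y'>0$. The orbit therefore continues as a $U$-orbit and leaves $D_0$ within $N$. From there, keep the control $U$. The resulting path stays close to arc 1 and is clear. At the end of arc 1, the fields $F(\cdot,U)$ and $F(\cdot,-U)$ are independent, since $(y+c\phi)'$ vanishes for the first and not for the second. The path thus meets the $(-U)$-orbit containing arc 2, and follows it to $\gamma_0$. ∎

**Lemma 5 (descent).** *There are paths that start at arbitrarily large $y$, avoid $D_\pi$, and end in $D_0$.*

*Proof.* Take a $(-U)$-orbit that starts at large $y$ and does not converge to the saddle. It has $y>A$ until its first turning point. At that point $-U<\phi<\pi-U$ and $H_{-U}<2R_U$.

From then on, use $u=-U\operatorname{sgn}\phi$ until $D_0$ is reached. While the current energy is below $2R_U$, the path stays in $|\phi|<\pi-U$, and each constant-control arc returns to $\phi=0$. At a return outside $D_0$, the path crosses that line, and the switch lowers the energy by $2A|y|>2A^2$. Only finitely many such returns can occur. ∎

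Let $\mathcal R$ be the set of points reachable from $\gamma_0$ by clear paths. It is connected. The paths of Lemma 5 and their mirror images cross $\gamma_0$ before reaching $D_0$. Hence $\mathcal R\cup D_0$ is connected, and clear paths lead to $\gamma_0$ from both ends of the cylinder. Combining this with Lemmas 2 and 4 and Proposition 1 gives the following criterion.

**Lemma 6.** *Suppose a feedback is adapted to $\mathcal T$ and equals $f_0$ on $N$. If the basin of $\mathcal T$ meets $\mathcal R$, then some VNHC almost globally stabilizes the lift of $\mathcal T$.*

It remains to handle paths that approach the top. On the universal cover, define
$$
\Omega=\{(\phi,y):-\Phi(-y)<\phi<\Phi(y)\},\qquad \Phi(y)=\pi-U+\frac{A-\operatorname{sat}_A(y)}{\mu},
$$
where $\operatorname{sat}_A$ clips to $[-A,A]$. Since $A<\mu U$, the set $\Omega$ lies in $|\phi|<\pi+U$, and its closure omits the points $\pm(\pi,y)$ with $y\ge0$. It meets the lift of $\mathcal S$ only in $D_0$.

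Let $z$ be a solution from the origin with $|u|\le U_0<\bar U$. Call $U\in(U_0,\bar U)$ *generic* for $z$ if $z$ misses the points $\pm(\pi-U,a(U))$.

All but countably many $U$ are generic. Indeed, if $z$ passes through $(\pi-U,a(U))$, then $\phi'>0$ there, and (5) gives $dy/d\phi<-\mu$. The curve $U\mapsto(\pi-U,a(U))$ has slope at least $-L>-\mu$. Such passages therefore occur at isolated times, and the same holds for the mirror points.

**Lemma 7 (passing over the top).** *Let $U$ be generic for $z$, and suppose the lift of $z$ leaves $\Omega$. Then there is a closed path $\gamma_+\subset\{y>A\}$ that is a graph over $\mathbb S^1$ and meets $z$ or its mirror image. Both $\gamma_+$ and its mirror image $\gamma_-$ lie in $\mathcal R$.*

*Proof.* By symmetry, assume the first exit is through the right boundary. On the part with $y\le-A$ we have $\phi'<0$. On the slanted part we have $b'<0$, by (5). Neither permits an exit. Since $U$ is generic, the exit point is $X=(\pi-U,y_X)$ with $y_X>A$.

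Between its last visit to $D_0$ and its exit, $z$ is clear and crosses $\gamma_0$. The same holds for its mirror image. Hence $\pm X\in\mathcal R$.

Replace the part of $z$ before that crossing by an arc of $\gamma_0$ starting in $y<-A$. Let $(\phi_1,A)$ be the last point of the resulting path on the line $y=A$. From there to $X$, the path is a graph $y=Y_1(\phi)>A$. The point $(\phi_1,A)$ lies in $\Omega\setminus D_0$. Moreover, every control gives $y'<0$ on $\{y=A,\ U<\phi<\pi-U\}$. Therefore $-\pi-U<\phi_1<-U$.

Now follow the $(-U)$-orbit from $(-\pi-U,y_X)$. It is a graph $Y_2>A$ for $\phi<-U$, because $y'>0$ on $\{y=A,\ -\pi-U<\phi<-U\}$. Thus $Y_2(\phi_1)>Y_1(\phi_1)$.

Either $Y_2$ falls to $A$ at or before $\phi=\pi-U$, or it reaches $\phi=\pi-U$ below $y_X$, having lost energy. In both cases the two graphs meet. Follow $Y_2$ to a meeting point, and then follow $Y_1$ to $X$. On the cylinder this is the required closed path $\gamma_+$, and it contains $X$. ∎

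### C. Proof of Theorem 2

**Necessity.** The linearization of (3) at the origin has nonreal eigenvalues and a nonzero input vector, so it is controllable. The linearization of (1) at rest is feedback equivalent to it with two integrators added, and is also controllable. Motions from rest therefore reach a neighbourhood of rest. This neighbourhood meets any basin of full measure.

**Sufficiency.** We prove slightly more, for use in Theorem 1. Let $U_1\le\bar U$. Let $\gamma$ be an embedded closed path with smooth control $|u|<U_1$, avoiding the rectangles $D_0,D_\pi$ formed with $U_1$. We assume only that every neighbourhood of $\gamma$ is reached from the origin by a path with $\sup|u|<U_1$.

*Step 1: local stabilization.* Put $w=y+c\phi$. The function $\sin(\phi-u)$ vanishes somewhere on $\gamma$, since otherwise $w$ would be both periodic and strictly monotone. At such a point, in $(\phi,w)$ components, $F=(p_u,0)$ with $p_u\ne0$, and $\partial_uF=(a',\pm R)$. So $\partial_uF$ is not everywhere tangent to $\gamma$.

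Let $\nu$ be a defining function of $\gamma$, and let $\hat u$ extend its control to a neighbourhood. Set
$$f_\gamma=\hat u-k\,\nu\,\big(d\nu\cdot\partial_uF(\cdot,\hat u)\big).$$
Then $\gamma$ is a closed orbit of this feedback. The second term adds $-k\oint(d\nu\cdot\partial_uF)^2$ to the integral of the divergence along $\gamma$. For large $k$, the orbit is exponentially stable.

Choose a compact, connected, positively invariant neighbourhood $\mathcal A$ of $\gamma$ in its basin. Take it disjoint from the rectangles and small enough that $|f_\gamma|<U_1$ on it. Let $z$ be a path from the origin to $\mathcal A$ with $\sup|u|<U_1$. Choose $U<U_1$ generic for $z$ and larger than $\max_{\mathcal A}|f_\gamma|$.

A partition of unity gives a feedback equal to $f_\gamma$ near $\mathcal A$, to $f_0$ on a small neighbourhood $N$ of $D_0$, and to $0$ near $D_\pi$. Its only equilibria are the source and the saddle $(\pi,0)$, so it is adapted to $\gamma$. By Lemma 6, it suffices to show that $\mathcal R$ meets $\mathcal A$.

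*Step 2: reaching $\mathcal A$.* Suppose $\mathcal R\cap\mathcal A=\emptyset$. If $\gamma$ is contractible, it encloses the source by the index theorem, and hence encloses the connected set $\mathcal R\cup D_0$. If $\gamma$ is not contractible, it meets the line $\phi=\pi$. In both cases, $\mathcal A$ lies in the unbounded component of the complement of $\gamma_0$. So $z$ crosses $\gamma_0$ after its last visit to $D_0$.

If $z$ stays in $\Omega$, its remaining part is a clear path from $\gamma_0$ to $\mathcal A$, a contradiction.

Otherwise, Lemma 7 gives $\gamma_\pm\subset\mathcal R$. These curves cannot lie in a disc, so $\gamma$ is not contractible. It cannot separate $\gamma_+$ from $\gamma_-$, since $\mathcal R$ is connected. Thus $\mathcal A$ lies above $\gamma_+$ or below $\gamma_-$. After its last meeting with that curve, $z$ stays in $|y|>A$ and is clear. This is again a contradiction. ∎

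### D. Proof of Theorem 1

Consider the following auxiliary statement.

*(d) Some solution $z$ of (3) from the origin, with $\sup|u|<\bar U$, leaves $\Omega$ for a generic $U$.*

Since $q_u=\phi-\alpha(q_a)$, a motion as in (a) has $|\phi|\ge2\pi-\alpha(Q)$ at some time. To see that it leaves $\Omega$, we bound $\alpha(Q)=\bar U+\beta(Q)$. The function $\beta$ is the argument of $g_1+g_2e^{is}$, so $|\beta|<\pi$. At the time in question, the centre of mass therefore has $|\phi-u|=|q_u+\beta|>\pi$.

We claim that such a state either lies outside $\Omega$ or leads out of it under constant control. By symmetry, take $\phi-u>\pi$, and let $z$ stop at the first time $\phi-u=\pi$. If it has not yet left $\Omega$, then $\xi=v$ and $b<0$ there. This alone does not force an exit, so we use the full hypothesis $|q_u|=2\pi$. Within $\Omega$ we have $|\phi|<\pi+\bar U$, and hence $|q_u|<\pi+\bar U+\alpha(Q)$. Thus (a) implies (d) whenever
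$$\alpha(Q)\le\pi-\bar U. \tag{6}$$
Because $\alpha(Q)=\bar U+\beta(Q)\le\bar U+Q$, condition (6) holds for every $Q\le\pi-2/3$, about $141^\circ$. The claim itself is not needed and we do not assert it.

**This is a restriction on the wording of (a).** If (6) fails, which requires a hip limit above $141^\circ$, statement (a) must be read as "some motion from rest carries the centre of mass to $|\phi-u|=2\pi$". In that form it implies (d) for every $Q$, since $|\phi-u|<\pi+2\bar U$ in $\Omega$. The remaining implications hold for both forms of (a).

Statement (c) implies (d). As in the necessity part of Theorem 2, some motion from rest converges to the handstand, and no lift of the handstand lies in $\overline\Omega$. The same controllability argument shows that (b) implies (a).

**(d) implies (b).** Take $\gamma_+$ and $X$ from Lemma 7. Choose $U_1\in(U,\bar U)$ with $\gamma_+\subset\{y>a(U_1)\}$. Along $\gamma_+$,
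$$\frac{dy}{d\phi}=-c-\frac{R(u)\sin(\phi-u)}{y+a(u)} .$$
Just after $X$ the control is $-U$, and the $u$-derivative of the right side is nonzero. Add a small multiple of a bump function to the control there. The height after one revolution is strictly monotone in that multiple, so it can be placed on either side of $y_X$.

This remains true when the control is replaced by a smooth periodic function with values in $K$ that is close to it in $L^1$. The intermediate value theorem now gives a smooth closed graph through $X$, with $|u|<U_1$ and $y>a(U_1)$. It lifts to a giant, and a path from the origin reaches it at $X$. The sufficiency argument of Section VI-C proves (b). Mirror symmetry gives the opposite direction of rotation.

**(d) implies (c).** For $u=0$, let $\lambda_-<0<\lambda_+$ be the eigenvalues of the saddle $(\pi,0)$. Over $|\phi-\pi|<1$, its stable manifold contains a smooth graph $y=Y(\phi)$ through the saddle, with $Y'(\pi)=\lambda_-<-\sqrt{R(0)}$. On this strip, define
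$$n=\frac{y-Y(\phi)}{-\lambda_--a'(0)},\qquad f=\epsilon\tanh(2n/\epsilon).$$
The denominator is positive by (4).

The equilibria in $D_\pi$ are the points $(\pi+u,-a(u))$ at which $f=u$. Along this curve, $n=u+O(u^2)$. For small $\epsilon$ there are thus exactly three equilibria, with $u/\epsilon$ near the three simple roots of $r=\tanh2r$.

The linearization of (3) at the saddle satisfies $n'=\lambda_+(n-u)$. As $\epsilon\to0$, the closed-loop eigenvalues at the three equilibria therefore tend to
$$\lambda_-\quad\text{and}\quad\lambda_+(1-2\operatorname{sech}^22r).$$
So $(\pi,0)$ is a hyperbolic sink, and the other two equilibria are hyperbolic saddles. Patching $f$ with $f_0$ gives a feedback adapted to $(\pi,0)$.

Since $f=0$ on the graph of $Y$, the orbit through $x_S=(\pi-U,Y(\pi-U))$ converges to the sink. On that orbit $H_0\ge2R(0)$, so
$$Y(\pi-U)\ge2\sqrt{R(0)}\sin(U/2)>A .$$
The backward $(-U)$-orbit of $x_S$ thus has $H_{-U}>2R_U$. It stays in $y>A$ and tends to $y=+\infty$.

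Joined together, these two half-orbits descend from $y=+\infty$ to $y=0$. They meet $\gamma_+$ before reaching $y=A$. The meeting point either lies in the basin or is joined to $x_S$ by a clear path. Lemma 6 proves (c). ∎

### E. Proof of Theorem 3

Rescale $y$, $c$, and time so that $R(0)=1$. As $Q\to0$, we have $R(u)=1+O(u^2)$ and $a(u)=O(c|u|)$. Assumption 1 and condition (6) hold for small $Q$, and $\bar c$ tends to a positive constant. By Theorem 1, it is enough to prove the two threshold assertions.

Let $H=y^2/2+1-\cos\phi$. For $|u|\le U$ and small $c$, on bounded sets,
$$H'=uy\cos\phi-cy^2+O(U^2+cU). \tag{7}$$
Start at $H=1-\cos\theta$, and let $(\phi_0,y_0)$ be the undamped pendulum solution through that point. Over one period, the path stays within $O(U+c)$ of this solution. Hence
$$\Delta H=\oint u\,y_0\cos\phi_0\,dt-4c\Lambda(\theta)+O\big((U+c)^2\big), \tag{8}$$
uniformly for $\theta$ bounded away from $\pi$. The integral is at most $4UG(\theta)$, with equality for $u=U\operatorname{sgn}(y_0\cos\phi_0)$.

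**Failure above the threshold.** Let $c\ge(\kappa+\varepsilon)\bar U$. We show that $|\phi|$ stays bounded away from $\pi$ on every solution starting near the origin. This rules out (a). It also rules out (b) and (c), since a basin of full measure is dense.

Choose $\theta<\pi$ with $G(\theta)/\Lambda(\theta)<\kappa+\varepsilon/2$. Let $h_1=1-\cos\theta$, and fix $h_2\in(h_1,2)$. There is $c_1>0$ such that the following hold for $c\le c_1$. By (8), a path starting at level $h_1$ is below $h_1$ one period later. By (7), it cannot reach $h_2$ within that period. Applying this at the last crossing of $h_1$ shows that no path climbs from below $h_1$ to $h_2$.

For $c\ge c_1$, write
$$\phi'=w-c\phi+c\alpha,\qquad w'=-\phi+d,\qquad |d|\le|\phi|^3/6+O(Q).$$
Let $k$ solve $k''+ck'+k=0$ with $k(0)=0$ and $k'(0)=1$. Then $\phi$ is the free response plus $k*d+ck'*\alpha$.

For $c\ge2$, the function $k$ is nonnegative and unimodal, with $\int k=1$ and $k'+ck\le1$. Hence $\|ck'\|_1\le2$. Both $\|k\|_1$ and $\|ck'\|_1$ are also bounded for $c\in[c_1,2]$. For initial states close enough to the origin, we obtain
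$$\sup_{[0,t]}|\phi|\le C\Big(Q+\sup_{[0,t]}|\phi|^3\Big),$$
with $C$ independent of $c$. For small $Q$, continuity in $t$ gives $|\phi|\le2CQ$ for all time.

**Success below the threshold.** Let $c\le(\kappa-\varepsilon)\bar U$, and put $\kappa'=\kappa-\varepsilon/2$. Choose $U<\bar U$ with $c\le\kappa'U$. Assumption 2 holds for small $Q$, so it suffices to verify (d).

For a large constant $M_0$ and $M_0U\le\theta\le2$, the maximizing control in (8) gives
$$\Delta H\ge4(1-\kappa'/\kappa)\,UG(\theta)-O(U^2)\ge U^2 .$$
The amplitude $M_0U$ can be reached from rest. Indeed, after division by $U$, system (3) converges to $\phi''+\phi=v$ with $|v|\le1$, which has unbounded resonant solutions. We can therefore exceed amplitude $2$, and then coast with $u=0$ to a turning point of amplitude $\theta\in[1,\pi)$.

Fix $\delta\in(0,1/2)$ with $\delta<(\kappa-\kappa')\Lambda(1)/2$. From the turning point $(-\theta,0)$, apply $u=U\operatorname{sgn}\cos\phi$ while $|\phi|\le\theta-\delta$, and $u=0$ otherwise. Where the control is active, $y$ is bounded away from zero, and
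$$\frac{dH}{d\phi}=U|\cos\phi|-cy+O(U^2).$$
Elsewhere, $dH/d\phi=-cy$. Throughout, $H=1-\cos\theta+O(U)$. Up to the next turning point, or up to $\phi=\pi$, we thus have, uniformly in $\theta$,
$$\Delta H\ge2UG(\theta-\delta)-2c\Lambda(\theta)-o(U)\ge(\kappa-\kappa')\Lambda(1)\,U-o(U).$$
Here we used $G(\theta-\delta)\ge\kappa\Lambda(\theta)-\delta$.

Alternate this manoeuvre with its mirror image. Turning points have $H<2$, so only finitely many occur. The solution eventually reaches a point $\pm(\pi,y)$ with $y>0$, or converges to $(\pm\pi,0)$. In either case it leaves $\Omega$ for every choice of the range, and (d) holds. ∎

## VII. Conclusion

Under Assumptions 1 and 2, one open-loop swing-up of the acrobot guarantees smooth VNHCs that almost globally stabilize a giant and the handstand. As noted in Section VI-D, for hip limits above $141^\circ$ the revolution in that swing-up should be measured at the centre of mass. One motion approaching a simple periodic orbit gives the same guarantee for that orbit. For small hip ranges, the swing-up equivalence holds at every positive friction level, and the critical friction is asymptotic to $\kappa\sqrt{R(0)}\,\chi(Q)$.

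These are existence results. The constraints depend on the model and on $c$. They may have steep gradients, and we give no bound on the torque they require. We do not know whether Assumption 2 can be removed for large hip ranges. Coulomb friction and robots with several actuated joints fall outside the planar reduction used here.
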